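# Depth-First Branch and Bound for Random Knapsack Problems with and without Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the depth-first algorithm of Horowitz and Sahni solves the 0-1 knapsack problem in expected time $n^{1+o(1)}$ when weights and profits are independent and uniform on $[0,1]$ and the capacity is at least a constant multiple of $n$. We then analyze its extension to the bounded knapsack problem with setups, due to Sural, Van Wassenhove and Potts, on the real-valued version of their uncorrelated test problems with capacity half the total requirement. Started from a rounded LP solution, that algorithm runs in expected polynomial time. Started from the empty solution, it visits $2^{\Omega(n^{1/4})}$ nodes with probability tending to one.

Keywords: knapsack, setups, branch and bound, depth-first search, probabilistic analysis

## 1 Introduction

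An instance of the bounded knapsack problem with setups consists of a capacity $b$ and $n$ items. Up to $m_i$ units of item $i$ may be packed, each earning $c_i$, once a setup of $a_i$ units of capacity has been spent. The problem is

$$(P)\qquad \max\Big\{\sum_i c_ix_i:\ \sum_i(x_i+a_iy_i)\le b,\quad 0\le x_i\le m_iy_i,\quad y_i\in\{0,1\}\Big\}.$$

We allow real data and real $x_i$. For integer data there is an optimal solution with integer $x_i$. If every item must be packed in full or not at all, we obtain the 0-1 knapsack problem with weights $w_i=m_i+a_i$ and profits $p_i=c_im_i$:

$$(KP)\qquad \max\Big\{\sum_i p_ix_i:\ \sum_i w_ix_i\le b,\quad x_i\in\{0,1\}\Big\}.$$

The textbook exact method for $KP$ is the depth-first branch and bound algorithm of Horowitz and Sahni [8]; see Martello and Toth [12]. Sural, Van Wassenhove and Potts [14] extend it to $P$, because $P$ has to be solved repeatedly within production planning algorithms. They prove that even very special cases of $P$ are NP-hard, and yet find that their algorithm solves random instances quickly. Our purpose is to explain the speed of these two algorithms.

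Random knapsack problems have been studied extensively. Lueker [10] shows that the expected gap between $KP$ and its LP (linear programming) relaxation is $O(\log^2n/n)$. Goldberg and Marchetti-Spaccamela [7] and Dyer and Frieze [6] turn such estimates into enumeration schemes. Beier and Vöcking prove that dynamic programming takes expected polynomial time [2], and design a core algorithm with expected time $O(n\operatorname{polylog}n)$ [1].

For branch and bound itself, Dey, Dubey and Molinaro [5] prove a polynomial bound, with an unspecified exponent and with good probability, on random packing problems with a fixed number of constraints. Borst et al. [3,4] treat further distributions and improve the probability. These results assume *best-bound* node selection, which never branches at a node whose bound is below the optimum. A depth-first search lacks this property, since it prunes only against the solutions that it has already met. Smith [13] analyzes search strategies on an abstract model of random trees. We know of no earlier polynomial bound for either of the two algorithms above on random instances with continuous data.

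We prove three results.

* For independent uniform weights and profits in $[0,1]$ and $b\ge\beta n$, with $\beta>0$ fixed, the Horowitz-Sahni algorithm visits $n^{1+o(1)}$ nodes in expectation (Theorem 1). The exponent is best possible.
* For independent uniform real $c_i,m_i,a_i$ in $[1,101]$ and $b=\frac12\sum(m_i+a_i)$, the algorithm of [14] takes expected polynomial time (Theorem 2).
* On the same instances, that algorithm without its initial heuristic solution visits $2^{\Omega(n^{1/4})}$ nodes with probability tending to one (Theorem 3).

The last result shows that a small integrality gap does not by itself make depth-first search efficient.

Section 2 gives a deterministic bound on depth-first search and some probabilistic tools. Section 3 treats $KP$, and Section 4 treats $P$. Section 5 contains concluding remarks.

## 2 Complexity analysis of depth-first search

Throughout, $n$ is large and $L=\ln n$. The letter $\kappa$ denotes positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$. We write $w(S)=\sum_{i\in S}w_i$, and similarly for other quantities. Arithmetic operations take unit time.

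### Search trees

Consider $KP$ with its items in any fixed order and with distinct ratios $q_i=p_i/w_i$. A *node* of depth $k$ is a pair $v=(k,S_v)$ with $S_v\subseteq\{1,\dots,k\}$ and residual capacity $s(v)=b-w(S_v)\ge0$. Items $k+1,\dots,n$ are *free*. The left child inserts item $k+1$, if it fits, and the right child excludes it. A node counts as its own ancestor and descendant. Node $u'$ is *left of* $u$ if they differ on an item fixed in both, and $u'$ inserts the first such item.

Let $Z(v)$ and $U(v)$ be the values of the best 0-1 completion and the best fractional completion of $v$. The latter packs the free items by decreasing ratio up to the *critical item*, which is the first that does not fit. Let $\lambda=\lambda(v)$ be the critical ratio, with $\lambda=0$ if everything fits. Let $X(v)$ be the set of free items with $q_i>\lambda$.

Since $U(v)=p(S_v)+\lambda s(v)+\sum_{i\in X(v)}(p_i-\lambda w_i)$, every fractional completion $x$ satisfies

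$$U(v)-\operatorname{value}(x)=\sum_{i>k}|p_i-\lambda w_i|\,\big|x_i-\mathbf 1_{X(v)}(i)\big|+\lambda\cdot(\text{unused capacity}).\tag{1}$$

A depth-first search visits left children first. A node *passes a test* if its upper bound exceeds the value of the incumbent, that is, the best solution found so far. A node that fails is abandoned together with its descendants.

Call $u$ *live* if $U(u)\ge Z(u')$ for every $u'$ left of $u$. Ancestors of live nodes are live. When the search reaches $u$, the incumbent has value at least $Z(u')$ for every $u'$ left of $u$. Hence, with any valid bound not exceeding $U$, only live nodes pass a test.

Let $\operatorname{cert}(v,e)$ be the number of descendants $u$ of $v$ with $U(u)\ge Z(v)-e$. This measures the work at $v$ when a nearly optimal completion is already known.

**Lemma 1** *Let $\mathcal L$ be a set of live descendants $u$ of $v$ with $U(u)\ge U(v)-g$. Let $f$ be the number of free items of $v$ with $w_i\le s(v)$ and $|p_i-\lambda(v)w_i|\le g$. For every $e>0$,*

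$$|\mathcal L|\le(g/e+1)\big(n+1+f\max_{u'}\operatorname{cert}(u',e)\big),$$

*where $u'$ ranges over the descendants of $v$ that have a descendant in $\mathcal L$.*

**Proof.** Divide $\mathcal L$ into at most $g/e+1$ classes, within each of which $U$ varies by at most $e$. Let $u^*$ be the last node of a class in depth-first order. Every node $u$ of the class either lies on the path from $v$ to $u^*$, or descends from a left child $u'$ whose right sibling is on that path.

In the second case $Z(u')\le U(u^*)\le U(u)+e$, because $u^*$ is live. Thus $u$ is counted by $\operatorname{cert}(u',e)$. Moreover, both $u'$ and its sibling have bounds of at least $U(v)-g$, and one of them disagrees with $X(v)$ on the item that separates them. By (1), this is one of the $f$ items. So there are at most $f$ such nodes $u'$. ∎

### Random subset sums

The next lemma adapts the interval-covering argument of Lueker [11] to an arbitrary starting set.

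**Lemma 2** *Let $A\subseteq[\alpha,\alpha+\mu]$ have measure at least $\mu e^{-h}$, where $h\ge1$. Let $y=\alpha+D\mu$ with $D\ge60h$. Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[\mu,3\mu]$, where $K\ge100D$. With probability at least $1-e^{-\kappa K}$, there is a set $Y$ with $|Y|\le D$ and $y\in A+\xi(Y)$.*

**Proof.** Take $\mu=1$. We maintain a unit interval $J$ and a set $A'\subseteq J$. Each point of $A'$ lies in $A+\xi(Y)$ for some set $Y$ of the numbers examined so far. Initially $J=[\alpha,\alpha+1]$ and $A'=A$.

While $|A'|\le1/2$, examine two new numbers $\xi,\xi'$. Their difference has density at least $1/4$ on $[-1,1]$. Hence $|(A'+\xi'-\xi)\cap(J\setminus A')|$ has expectation at least $|A'|/8$. It never exceeds $|A'|$, so it is at least $|A'|/16$ with probability at least $1/16$. In that event accept the pair, replace $J$ by $J+\xi$, and replace $A'$ by the part of $(A'+\xi)\cup(A'+\xi')$ in the new interval. After at most $17h$ acceptances, $|A'|>1/2$ and $D':=y-\min J\ge9$.

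Next examine single numbers, translating $J$ and $A'$ by each accepted one. While $D'>5.5$, accept $\xi$ if $\xi\le2$. This brings $D'$ into $(3.5,5.5]$. Then accept a $\xi$ with $D'-\xi\in[2,3]$. Now $y-J\subseteq[1,3]$, and we finish by accepting a $\xi$ with $y-\xi\in A'$. Each of these trials succeeds with probability at least $1/4$.

Since all numbers are at least 1, at most $D$ acceptances are needed and $|Y|\le D$. At least $\lfloor K/2\rfloor$ trials are available, each with conditional success probability at least $1/16$. The Chernoff bound completes the proof. ∎

**Lemma 3** *Let the $\xi_i$ be independent with densities at most $1/\eta$. Let $\mathcal F$ be a fixed family of at most $M$ sets, and let $d$ and $\nu\ge2^d$ be positive integers. The probability that some interval of length $\delta$ contains $\xi(S)$ for $\nu$ members $S$ of $\mathcal F$ is at most $M\big(4M\delta/(\eta\nu)\big)^d$.*

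**Proof.** Count the tuples $(S_0,\dots,S_d)$ of members with affinely independent incidence vectors and $|\xi(S_j)-\xi(S_0)|\le\delta$ for all $j$. For an affinely independent tuple, these $d$ differences are linear forms whose integer coefficient matrix has a nonzero $d\times d$ minor. Conditioning on the other variables shows that the tuple is counted with probability at most $(2\delta/\eta)^d$. The expected count is thus at most $M^{d+1}(2\delta/\eta)^d$.

It is a standard fact that an affine space of dimension $j$ contains at most $2^j$ binary vectors. Hence $\nu$ sums in one interval produce at least $(\nu/2)^d$ counted tuples. Apply Markov's inequality. ∎

Suppose now that each of at most $n$ independent items is either absent or has a *size* $\xi_i$ and a *cost* $r_i\ge0$. Put $\|S\|=\sum_{i\in S}|\xi_i|$. Let $\Gamma(g)$ count the sets with $r(S)\le g$, and let $\Gamma(g,h)$ count those that also have $\|S\|\le h$. Estimates like part (a) below are used in [3,6].

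**Lemma 4** *Fix a positive integer $j$.*

*(a) If each $r_i$ has density at most $2/n$, then $E\,\Gamma(g)^j\le\exp(O(g^{1/2}))$.*

*(b) If each $(\xi_i,r_i)$ has density at most $1/n$, then $E\,\Gamma(g,h)^j\le\exp(O((gh)^{1/3}))$.*

**Proof.** Put $z_i=e^{-\alpha r_i-\alpha'|\xi_i|}$, with $z_i=0$ for absent items. The count is at most $e^{\alpha g+\alpha'h}\prod(1+z_i)$, and $E\prod(1+z_i)^j\le\exp(2^j\sum Ez_i)$. For (a), take $\alpha=g^{-1/2}$ and $\alpha'=0$, so that $\sum Ez_i\le2/\alpha$. For (b), take $\alpha g=\alpha'h=(gh)^{1/3}$, so that $\sum Ez_i\le2/(\alpha\alpha')=2(gh)^{1/3}$. ∎

**Lemma 5** *Let $K$ run through $K_0,2K_0,4K_0,\dots$, where $K_0=\Theta(L)$. Suppose that $T\ge0$ and that, uniformly in $K$,*

$$\Pr(T>T_K)\le n^{O(1)}e^{-\kappa K},\qquad E\,T_K^4\le n^{O(1)}e^{O(\sqrt{KL})}.$$

*Then $E\,T^2\le n^{O(1)}$.*

**Proof.** Split according to the first $K$ with $T\le T_K$. The Cauchy-Schwarz inequality gives

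$$E\,T^2\le E\,T_{K_0}^2+\sum_{K>K_0}\big(E\,T_K^4\cdot\Pr(T>T_{K/2})\big)^{1/2}.$$

Now use $O(\sqrt{KL})-\kappa K/2\le O(L)-\kappa K/4$. ∎

## 3 The Horowitz-Sahni algorithm for solving *KP*

The algorithm orders the items by decreasing ratio, starts from the empty solution, and searches depth first with the bound $U$. We let it test every node. Implementations skip the test after an insertion, since an insertion leaves $U$ unchanged. With prefix sums and binary search, a test takes $O(\log n)$ time.

In this section the pairs $(w_i,p_i)$ are independent and uniform on $[0,1]^2$. Fix $\beta\in(0,1]$ and a small $\varepsilon>0$, on which constants may depend. Statements about all nodes refer to all capacities $b\ge\beta n$ simultaneously.

Put $\Lambda=1/\beta$. Items of ratio at least $\Lambda$ weigh at most $\beta n$ in total, so $\lambda\le\Lambda$ at the root. In ratio order, neither inserting nor excluding the first free item can increase $\lambda$. Thus $\lambda(u)\le\lambda(v)\le\Lambda$ whenever $u$ descends from $v$.

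### Scaling the subproblems

The search meets subproblems with very small residual capacities, so we rescale at each node $v$. Let $\sigma=\sigma(v)$ be the least power of two that is at least $\max\{\min(s(v),1),1/n\}$. Define

$$e(v)=\frac1{n\sigma},\qquad N=n\lambda\sigma^2,\qquad B=\frac{s(v)}\sigma,\qquad t=\frac{U(v)-Z(v)}{e(v)}.$$

Note that $e(v)$ does not decrease down the tree.

The *frame* of $v$ consists of the free items of weight at most $\sigma$. These include all free items that fit. A frame item has cost $r_i=n\sigma|p_i-\lambda w_i|$. Its size is $\xi_i=-w_i/\sigma$ if $i\in X(v)$, and $\xi_i=w_i/\sigma$ otherwise. We call it *negative* or *positive* accordingly.

Put $y_0=(s(v)-w(X(v)))/\sigma$, which lies in $[0,1]$ if $\lambda>0$. A set $S$ of frame items represents the completion $X(v)\triangle S$. This completion is feasible when its *slack* $y(S)=y_0-\xi(S)$ is nonnegative. By (1),

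$$t=\min\{r(S)+Ny(S):\ y(S)\ge0\}\le N.\tag{2}$$

If $B\le1/2$, then $\sigma<2/n$, and so $t\le N<1$.

A frame is specified by $\sigma$, the last fixed item and the critical item. There are only $O(n^2L)$ specifications, and we take union bounds over them. Given the at most two specifying items, with labels assigned before sorting, the other items are independent and uniform. For each of them, $(\xi_i,r_i)$ has density at most $1/n$ on $[-1,1]\times[0,\infty)$. The density equals $1/n$ on the region

$$0<\xi\le1/\Lambda,\qquad 0<r<N\xi.\tag{3}$$

Lemma 4 therefore applies in every frame. The critical item at most doubles the counts.

### The gap at every node

**Lemma 6** *There is a constant $C$ such that, for each $K\ge CL$, the following hold at all nodes with probability at least $1-n^{O(1)}e^{-\kappa K}$.*

*(a) Suppose that $N\ge K$, that $i\in X(v)$, and that the items of $X(v)$ with smaller ratio than $i$ have total absolute size at most $L+1$. Then $r_i\le K|\xi_i|$.*

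*(b) $t\le CKL^2/\min(B,L)$.*

**Proof.** For (a), consider the items with weight in $[\sigma/(4\Lambda),\sigma/(2\Lambda)]$ and ratio in $(\lambda,\lambda+K/(n\sigma^2))$. Since $N\ge K$, these ratios are below $2\Lambda$, so the region lies in the unit square. It contains $\Theta(K)$ items in expectation. With probability $1-e^{-\kappa K}$, their total weight exceeds $(L+1)\sigma$. If $r_i>K|\xi_i|$, they all belong to $X(v)$ and have smaller ratio than $i$. This proves (a).

For (b), by (2) we may assume $N>CKL^2/\min(B,L)$. Then $N\ge K$ and $B>1/2$. Let $W\ge1/2$ be the largest power of two not exceeding $\min(B,L)$. Remove items from $X(v)$ by increasing ratio until the slack $y$ is at least $W$. Then $y\le W+1\le3W$, and by (a) the removed items cost at most $K(L+1)$.

Put $\mu=W/(200\Lambda L)$. For $C$ large, the rectangle $[\mu,3\mu]\times(0,K/\mu)$ lies in (3). Its area is $2K$, so with probability $1-e^{-\kappa K}$ it contains at least $K$ items. Their sizes are independent and uniform on $[\mu,3\mu]$.

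Apply Lemma 2 with $A=[0,1/N]$ and $h=2L$, for every possible $W$ and every target in $[W,3W]\cap(W+\mathbb Z/N)$. Here $200\Lambda L\le D\le600\Lambda L$. Taking the largest target not exceeding $y$, we obtain $O(L)$ items that reduce the slack to a value in $[0,2/N]$. Their cost is $O(LK/\mu)=O(KL^2/W)$, with a constant independent of $C$. Now (2) gives (b). ∎

Take $K=L^{1.05}$. Then, w.o.p., part (a) holds with this $K$, and at all nodes

$$t+1\le L^{3.1},\qquad\text{and}\qquad t+1\le L^{2.4}\ \text{ if }B\ge L^{0.7}.\tag{4}$$

Call a set $S$ of frame items *light* if it satisfies one of the following conditions:

* $r(S)\le L^{1.95}$;
* $r(S)\le L^{2.4}$ and $\|S\|\le3$;
* $r(S)\le L^{3.1}$ and $\|S\|\le L^{-0.15}$.

By Lemma 4, every fixed moment of the number of light sets is $e^{o(L)}$. Hence, w.o.p., every frame has at most $n^\varepsilon$ light sets.

The following also hold w.o.p. They follow from Chernoff bounds, after rounding weight limits to powers of two and interval ends to multiples of $1/n$.

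* **(O1)** For all $s\in[1/n,2]$ and all intervals $I\subseteq[0,n]$, there are $O(ns^2|I|+L^2)$ items with weight at most $s$ and ratio in $I$.
* **(O2)** For all $s\in[1/n,2]$, every interval $I\subseteq[0,2\Lambda]$ of length $L^2/(ns^2)$ contains the ratios of at least $L$ items with weight in $[s/(16\Lambda),s/(4\Lambda)]$.
* **(O3)** For all $g\ge0$, every frame has $O(g+L^2)$ items of cost at most $g$.

### Nearly optimal solutions

Call $S$ *good* at $v$ if $r(S)\le t+1$ and $0\le y(S)\le3$. The main estimate says that the slacks of good sets cannot cluster. A cluster would imply that cheaper sets cover a substantial part of an interval. A few further items would then complete one of them to a solution better than the optimum.

**Lemma 7** *W.o.p., at every node with $N\ge L^{1.9}$, every interval of length $\delta=1/N$ contains the slacks of at most $n^{7\varepsilon}$ good sets.*

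**Proof.** *Step 1: classification of items.* Fix a frame specification. Put $\mu=L^{-0.2}$ and $\eta=\mu/\lceil L^6\rceil$, and divide the size axis into cells $[j\eta,(j+1)\eta)$. The *core* consists of the frame items of cost at most $L^4$. W.o.p. it has at most $5L^4$ items, and by (4) it contains every good set. We distinguish three kinds of core item.

*Reserve* items have $(\xi_i,r_i)\in[\mu,3\mu]\times[L^{1.5},2L^{1.5}]$. This rectangle lies in (3), so w.o.p. there are at least $L^{1.3}$ of them.

For a given cost and sign, the possible sizes of a frame item form an interval, since the frame is a convex region of the $(w,p)$ square. A non-reserve item is *exceptional* if its cell is not contained in that interval. The expected number of these is at most $4\eta L^4<1$. There are $\varepsilon L$ or more with probability at most $1/\lceil\varepsilon L\rceil!$, so w.o.p. there are fewer. The critical item, if it is in the frame, is also declared exceptional.

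All other core items are *ordinary*.

Condition on which items are in the core, on their kinds and costs, and on the cells of the ordinary items. The ordinary sizes are then uniform on their cells, the reserve sizes are uniform on $[\mu,3\mu]$, and all these sizes are independent. Let $\hat\xi_i$ be the left end of the cell of $i$. Every set of ordinary items has $|\xi(S)-\hat\xi(S)|\le5\mu/L^2$.

*Step 2: cheap sets can be completed.* Put $M=\lceil Nn^\varepsilon\rceil$ and $\nu=\lceil n^\varepsilon L^8\rceil$. For $\alpha\in\delta\mathbb Z$ with $|\alpha|\le6L^4$, call a set of ordinary items a *candidate* if $|\hat\xi(S)-\alpha|\le\mu/4$. Let $\mathcal F_\alpha$ consist of the $M$ cheapest candidates, or of all candidates if there are fewer. This family is fixed by the conditioning.

Apply Lemma 3 with $d=\lfloor\varepsilon L\rfloor$. Since $M\delta\le2n^\varepsilon$ and $1/\eta\le L^7$, the failure probability is at most $M(8/L)^d$. Thus, w.o.p., for every $\alpha$:

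(i) No interval of length $\delta$ contains the sums of $\nu$ members of $\mathcal F_\alpha$.

Suppose that (i) holds and $|\mathcal F_\alpha|=M$. The set $A=\bigcup_{S\in\mathcal F_\alpha}[\xi(S),\xi(S)+\delta]$ lies in $[\alpha-\mu/2,\alpha+\mu/2]$. Its measure is at least $M\delta/\nu\ge L^{-8}/2$, and it is independent of the reserve sizes. We claim that, w.o.p., for every such $\alpha$:

(ii) Let $y\in\delta\mathbb Z$ satisfy $L^{-0.15}/2\le y-\alpha\le4$, and let any $L^{0.9}$ or fewer reserve items be forbidden. Then there are $S^*\in\mathcal F_\alpha$ and a set $Y$ of permitted reserve items with $\xi(S^*)+\xi(Y)\in[y-\delta,y]$ and $r(Y)\le10L^{1.7}$.

Indeed, Lemma 2 applies with $h=9\ln L$, with $L^{0.05}/2\le D\le5L^{0.2}$, and with at least $L^{1.3}/2$ numbers. Its failure probability is $e^{-\kappa L^{1.3}}$. There are only $n^{O(1)}\exp(O(L^{0.9}\ln L))$ choices of $\alpha$, $y$ and the forbidden items.

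From now on assume these events in all frames. The rest of the proof is deterministic.

*Step 3: trimming good sets.* A good set has two properties.

First, it contains at most $L^{0.9}$ reserve items. If $B\ge L^{0.7}$, this follows from (4), since each costs at least $L^{1.5}$. If $B<L^{0.7}$, it follows because its positive items have total size at most $B$.

Second, any subset of its negative items with total absolute size at most 3 is light. This follows from (4) if $B\ge L^{0.7}$, and from Lemma 6(a) otherwise.

Delete items from a good set, one at a time, in two phases.

1. Delete a negative item if the slack exceeds 2, and a positive item otherwise. Stop when the deleted cost reaches $L^{1.9}$.
2. Delete positive items as long as the slack is below $L^{-0.15}$.

The slack stays in $[0,3]$. A negative item is available whenever the slack exceeds 2, because $y_0\le1$. In each phase, the deleted items other than the last form a light set. Hence the whole deleted part has at most $n^{3\varepsilon}$ possible values.

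The process may halt for want of a positive item. The remainder is then light by the second property, so this happens for at most $n^{4\varepsilon}$ good sets. In every other case the remainder $S'$ satisfies

$$r(S')\le t+1-L^{1.9},\qquad L^{-0.15}\le y(S')\le3.\tag{5}$$

Let $R$ be the set of reserve and exceptional items in $S'$. It has at most $2^{\varepsilon L+1}(5L^4+1)^{L^{0.9}}\le n^\varepsilon$ possible values.

*Step 4: the contradiction.* Suppose that more than $n^{7\varepsilon}$ good sets have slacks in one interval of length $\delta$. Then at least $\nu$ of them complete the process with the same deleted part and the same $R$. Their ordinary parts $S'\setminus R$ are distinct, and their sums lie in a closed interval of length $\delta$. Choose $\alpha\in\delta\mathbb Z$ in that interval.

These ordinary parts are all candidates for $\alpha$. By (i), one of them is not in $\mathcal F_\alpha$. Therefore $|\mathcal F_\alpha|=M$, and by (5) every member costs at most $t+1-L^{1.9}-r(R)$.

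Let $y$ be $y_0-\xi(R)$ rounded down to a multiple of $\delta$. By (5), we may apply (ii) with the reserve items of $R$ forbidden. The set $R\cup S^*\cup Y$ has slack in $[0,2\delta]$. Then (2) gives

$$t\le t+1-L^{1.9}+10L^{1.7}+2,$$

which is false for large $n$. ∎

**Lemma 8** *W.o.p., $\operatorname{cert}(v,e(v))\le n^{1+8\varepsilon}$ at every node $v$.*

**Proof.** Let $u\ne v$ be a counted node. Round down its LP solution, and let $S(u)$ be the set of free items of $v$ on which the result differs from $X(v)$. The fractional item has ratio at most $\lambda(v)$, so it is not in $X(v)$. Hence (1) gives $r(S(u))\le t+1$. The node $u$ is determined by $S(u)$ and its depth.

If $N<L^{1.9}$, then $S(u)$ is light by (2), and we are done. Otherwise, the slack of $S(u)$ is either occupied by the fractional item, and so is at most 1, or unused, and so is at most $(t+1)/N\le2$. Thus $S(u)$ is good. Let $k$ be the depth of $u$, and put $d=n\sigma^2(q_k-\lambda)$.

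Suppose that $d\ge L^5$. The items excluded between $v$ and $u$ are negative and have $r_i\ge L^5|\xi_i|$. By (4) they form a light set. This set and $k$ determine $u$, so there are at most $n^{1+\varepsilon}$ such nodes.

Suppose that $d<L^5$ and $j/N\le y(S(u))<(j+1)/N$, where $0\le j\le3N$. For each $j$, Lemma 7 allows at most $n^{7\varepsilon}$ sets. For $j=0$ we allow all $n$ depths.

For $j\ge1$, the slack is unused or is occupied by an item of ratio below $q_k$. If $d<0$, it therefore contributes at least $|d|j/N$ to (1), measured in units of $e(v)$. It follows that $-L^4N/j\le d<L^5$. By (O1) with $s=1$, the number of possible depths is $O(L^5N/(j\sigma^2))=O(L^5n/j)$. Summing over $j$ gives $O(L^6n^{1+7\varepsilon})$ nodes. ∎

### Size of the tree

**Theorem 1** *Let weights and profits be independent and uniform on $[0,1]$, and fix $\beta>0$. Let $T$ be the maximum, over all $b\ge\beta n$, of the number of nodes visited by the Horowitz-Sahni algorithm. Then $E\,T=n^{1+o(1)}$. Moreover, $T\le n^{1+\varepsilon}$ w.o.p. for every fixed $\varepsilon>0$.*

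**Proof.** The first descent reaches depth $n$, so $T>n$. For the upper bound it suffices to count live nodes, since the parent of every visited node is live. Assume all the events above.

*Subproblems with small capacity.* Let $q(v)$ be the ratio of the first free item of $v$, with $q(v)=0$ at depth $n$. Call $v$ *small* if $s(v)\le2$ and $q(v)\le2\Lambda$. Descendants of small nodes are small. Let $F(g)$ be the maximum, over small $v$, of the number of live descendants $u$ with $U(u)\ge U(v)-g\,e(v)$.

Put $Q=e^{\sqrt L}$. Lemmas 1 and 8, (O3) and the monotonicity of $e(v)$ give

$$F(QL^4)\le n^{1+9\varepsilon}.\tag{6}$$

We claim that, for every $g$,

$$F(g)\le n+1+F(QL^4)+L^4F(16g/Q).\tag{7}$$

Let $v$ be small, and put $\theta=s(v)/Q$. Every descendant has a bound of at least $U(v)-2\Lambda s(v)$. If $\theta<1/n$, this is at least $U(v)-e(v)$, and the term $F(QL^4)$ suffices. So assume $\theta\ge1/n$.

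Follow a path down from $v$, inserting an item exactly when this leaves a residual capacity of at least $\theta$. Stop at the first node $v^*$ that has residual capacity below $4\theta$ or has depth $n$. Divide the path into stages, ending a stage when the residual capacity falls below half its value at the start of that stage. There are at most $L$ stages.

For a stage starting at $u$, put $s=s(u)\ge4\theta$ and

$$I=[\,q(u)-L^2/(ns^2),\ q(u)\,].$$

If $I\subseteq[0,2\Lambda]$, it contains the $L$ items of (O2). Each of them that is met during the stage is inserted, and $\lceil8\Lambda\rceil+1$ such insertions would end the stage. Otherwise $I$ contains 0 and all remaining ratios. In both cases $q(\cdot)$ stays in $I$ throughout the stage. By (O1), the stage meets $O(L^2)$ items that fit. The whole path therefore has $O(L^3)$ nodes with two children.

Define $\Phi(u)=p(S_u)+q(u)s(u)\ge U(u)$. A move from $u$ to a child $u'$ decreases $\Phi$ by $(q(u)-q(u'))s(u')$. Each stage thus decreases $\Phi$ by at most $L^2/(n\theta)$.

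Form the interval $I$ at $v^*$ in the same way. It contains either 0 or the ratios of items whose total weight exceeds $s(v^*)$. Hence it contains $\lambda(v^*)$, and $\Phi(v^*)-U(v^*)\le L^2/(n\theta)$. Finally, (4) gives $U(v^*)-Z(v^*)\le L^{3.1}/(n\theta)$. Adding these estimates,

$$Z(v^*)\ge U(v)-2L^{3.1}/(n\theta)\ge U(v)-QL^4e(v).$$

Consequently, at most $F(QL^4)$ live descendants of $v$ have $v^*$ on their left. Every other descendant lies on the path, or descends from one of at most $L^4$ nodes $u$ with $s(u)<4\theta$. These nodes are the left children rejected by the path and possibly $v^*$. They satisfy $e(v)\le(16/Q)e(u)$ and $U(u)\le U(v)$. This proves (7).

The value $g=4\Lambda n$ covers all descendants of a small node. Iterating (7) from this value $O(\sqrt L)$ times and using (6), we find that every small node has at most

$$L^{O(\sqrt L)}n^{1+9\varepsilon}\le n^{1+10\varepsilon}$$

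live descendants.

*The whole tree.* Insert items from the root until the residual capacity is at most 2 or depth $n$ is reached. Let $v_1$ be the resulting node. Then $s(v_1)>1$ and $U(v_1)=U(\text{root})$. Items of ratio above $2\Lambda$ weigh at most $\beta n/2$ in total, so $v_1$ is small or has depth $n$.

By (4), $Z(v_1)\ge U(\text{root})-L^{3.1}/n$. Every live node with $v_1$ on its left has a bound at least this large. By Lemmas 1 and 8 and (O3), there are at most $n^{1+9\varepsilon}$ such nodes. All other nodes are ancestors or descendants of $v_1$. Hence $T\le n^{1+11\varepsilon}$ w.o.p.

*The expectation.* We now drop the assumed events. Lemma 1, with $g=n$ and $e=1/n$, always gives $T\le n^{O(1)}\max_v\operatorname{cert}(v,e(v))$. The sets $S(u)$ in the proof of Lemma 8 always satisfy $r(S(u))\le t+1$ and $\|S(u)\|\le2B$.

Suppose that Lemma 6(b) holds with parameter $K$. If $B\le1/2$ or $B\ge L$, these sets are counted by $\Gamma(2CKL)$. Otherwise they are counted by $\Gamma(2CKL^2/W,4W)$, where $W$ is the power of two with $W\le B<2W$. Let $T_K$ be the sum of these counts over all frames and all $W$, multiplied by a suitable fixed power of $n$.

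Since $(KL^2)^{1/3}\le(KL)^{1/2}$, Lemmas 4, 5 and 6 give $E\,T^2\le n^{O(1)}$. By the Cauchy-Schwarz inequality, the event $T>n^{1+11\varepsilon}$ contributes $o(1)$ to $E\,T$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

## 4 The branch and bound algorithm for solving *P*

In this section $c_i,m_i,a_i$ are independent and uniform on the real interval $[1,101]$, and $b=\frac12\sum(m_i+a_i)$. This is the real-valued version of class $U$ in [14], with the capacity that grows with $n$. As before, $w_i=m_i+a_i$ and $p_i=c_im_i$.

Some optimal solution of $P$ has at most one partly packed item, and that item has the smallest $c_i$ among the packed items [14, Theorem 4 and Corollary 1]. The algorithm of [14] therefore searches depth first in order of decreasing $c_i$. Its tree is the tree of Section 2, with an extra leaf whenever the next item has $a_i<s(v)<w_i$. That leaf fills the knapsack with part of the item. The algorithm makes a test whenever an insertion is about to follow an exclusion. Its omission of the test before the last item is immaterial.

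Let $U_0(v)$ be the LP bound after deletion of the critical item. Our results hold for any valid, polynomially computable upper bound between $U_0(v)$ and $U(v)$. This includes the LP bound and the strengthened bound of [14].

Between consecutive tests on a path, the algorithm makes one run of insertions and one run of exclusions. Its running time is therefore at most $n^{O(1)}$ times one plus the number of passed tests. The extra leaves can only improve the incumbent, so it remains true that only live nodes pass a test.

### Upper bound

The heuristic of [14] supplies an initial solution at least as good as the LP solution with its fractional item dropped. Such a solution has value at least $U(\text{root})-101^2$.

**Theorem 2** *On these instances, with any initial solution at least as good as the rounded-down LP solution, the algorithm of [14] has expected running time $n^{O(1)}$.*

**Proof.** Let $\mathcal L$ be the set of live nodes with $U(u)\ge U(\text{root})-101^2$. We must show that $E|\mathcal L|\le n^{O(1)}$.

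For a critical ratio $\lambda$, put $r_i=n|p_i-\lambda w_i|$. Put $\xi_i=-w_i$ if $q_i>\lambda$, and $\xi_i=w_i$ otherwise. There are at most $n+1$ choices of $\lambda$, and we condition on the item that defines it. Given $m_i$ and $a_i$, the profit $p_i$ has density at most $1/100$. Hence Lemma 4(a) applies to the counts $\Gamma_\lambda(g)$.

Let $H$ be the set of items with $c_i>100$. These come first in the search order. Let $CL\le K\le n/L$, where $C$ is a large constant, and put $\theta=KL/n\le1$ and $h=\lceil3L\rceil$. We claim that the following hold with probability $1-n^{O(1)}e^{-\kappa K}$, the last two for every item ratio $\lambda\in[5,51]$.

(i) All items of $H$ fit together, and $\lambda(v)\in[5,51]$ at every node of depth at most $|H|$.

(ii) For every $y$ with $|y|\le700L$, there is a set $Y$ disjoint from $H$ with $\xi(Y)\in[y-2/n,y]$ and $r(Y)=O(KL)$.

(iii) There are items $j_h,\dots,j_1$ of $H$, occurring in this order, whose losses $\ell_i=\lambda w_{j_i}-p_{j_i}$ lie in $[d_i,d_i+\theta]$, where $d_i=\min(2^i\theta,1)$.

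For (i), we compare shares of the expected total weight. The set $H$ has share $0.01$. A ratio above 51 requires $c_i>51$ and $m_i>a_i$, which has share $1/4$. A ratio below 5 requires $c_i<25$ or $m_i<a_i/4$, which has share at most $0.24+\frac18\cdot\frac{127}{102}<0.4$. Hoeffding's inequality now gives (i) with probability $1-e^{-\kappa n}$.

For (ii), restrict attention to $a_i\in[1,2]$. Every value of $(w_i,p_i-\lambda w_i)$ in $[10,30]\times[-1,1]$ then corresponds to $m_i\in[8,29]$ and $c_i\in[4,65]$. The density on this rectangle is therefore bounded below by a positive constant, and we thin the items at random to make it uniform. With probability $1-e^{-\kappa K}$, we obtain $K$ positive and $K$ negative items outside $H$, each of cost $O(K)$, with independent uniform weights in $[10,30]$.

Put $\lceil200L\rceil$ of these negative items in $Y$. The amount still to be added lies in $[1300L,7000L]$. Apply Lemma 2 to the positive items, with $\mu=10$, $A=[0,1/n]$ and measure parameter $2L$, for a grid of targets with spacing $1/n$. This gives (ii).

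For (iii), seek $j_i$ among the items with $c\in(100+(i-1)/h,\,100+i/h]$ and $m\in[2,3]$. Any loss in $[0,2]$ then corresponds to a setup $a\in[1,59]$. Each item is thus suitable with probability at least $\kappa\theta/h=\Omega(K/n)$, and (iii) follows.

Assume (i)–(iii). Applying (ii) to the capacity left by $X(v)$, we get from (1) that

$$Z(v)\ge U(v)-O(\theta)\qquad\text{at all nodes of depth at most }|H|.\tag{8}$$

Now let $v\in\mathcal L$ have depth $|H|$, and take the items of (iii) for $\lambda=\lambda(v)$. Let $v'$ be a node of the same depth that differs from $v$ only on those items. Complete $v'$ by $X(v)\triangle Y$, where $Y$ is given by (ii) for $y=s(v')-w(X(v))$. This is permitted because $|y|\le202(h+1)\le700L$. We obtain

$$Z(v')\ge U(v)+\sum_{i:\,j_i\in S_v\setminus S_{v'}}\ell_i-\sum_{i:\,j_i\in S_{v'}\setminus S_v}\ell_i-O(\theta).\tag{9}$$

The choice of the $d_i$ gives

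$$\sum_{i=1}^h\ell_i\ge L,\qquad \ell_i\le\ell_1+\dots+\ell_{i-1}+3\theta.$$

If $S_v$ contained all the $j_i$, deleting them would give $Z(v')\ge U(v)+L-O(1)>U(\text{root})$, which is impossible. So let $i$ be least with $j_i\notin S_v$. Form $v'$ by inserting $j_i$ and deleting $j_1,\dots,j_{i-1}$. Then $v'$ is left of $v$, and (9) gives $Z(v')\ge U(v)-O(\theta)$. Therefore

$$U(u)\ge U(v)-O(\theta)\qquad\text{for every live descendant }u\text{ of }v.\tag{10}$$

Let $G_K=\max_\lambda\Gamma_\lambda(C'KL)$, where $C'$ is a large constant. By (1), any node $v$ has at most $(n+1)G_K$ descendants with bound at least $U(v)-C'\theta$. Lemma 1 with $e=1/n$, together with (8), shows that $\mathcal L$ has at most $n^{O(1)}G_K$ nodes of depth at most $|H|$. Every deeper node of $\mathcal L$ has an ancestor in $\mathcal L$ at depth $|H|$. By (10), it follows that

$$|\mathcal L|\le n^{O(1)}G_K^2.$$

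For $K>n/L$ this inequality holds with certainty, by (1) at the root, provided that $C'\ge101^2$. Lemma 4(a) with $j=8$ and Lemma 5 complete the proof. ∎

### Lower bound

Without an initial solution, the search first enters a subproblem whose best items are almost identical. That subproblem behaves like the parity example of Jeroslow [9].

**Theorem 3** *On the same instances, the algorithm of [14] started from the empty solution visits $2^{\Omega(n^{1/4})}$ nodes w.o.p.*

**Proof.** Put $\eta=n^{-1/4}$. By Chernoff and Hoeffding bounds, the following hold w.o.p.

* The items with $c_i\ge50$ weigh more than $b$ in total.
* Every $\lceil L^2\rceil$ consecutive items in the search order include one with weight in $[40,60]$.
* For every $\gamma\in[50,101]$, at least $10^{-7}n^{1/4}$ items satisfy

$$\gamma-\eta\le c_i<\gamma,\qquad m_i\ge101-\eta,\qquad a_i\le1+\eta.\tag{11}$$

For the second statement, note that the weights are independent of the order. For the third, use a grid of intervals of length $\eta/2$ for $c_i$.

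Consider the initial run of insertions near residual capacity $102\cdot10^{-8}n^{1/4}$. Just before or just after the insertion of an item with weight in $[40,60]$, the residual capacity modulo 102 lies in $[2,92]$. Hence this run contains a node $v=(k,\{1,\dots,k\})$ with

$$s(v)=102M+y,\qquad 2\le y\le92,$$

where $M=(1+o(1))10^{-8}n^{1/4}$ is an integer. Put $\gamma=c_k\ge50$.

Until the search leaves the subtree of $v$, every solution that it finds is a completion of $v$. A completion with $j$ further setups packs at most $\min(101j,\,s(v)-j)\le101M+y-1$ further units. The incumbent therefore has value at most

$$p(S_v)+\gamma(101M+y-1)\le p(S_v)+\tfrac{101}{102}\gamma s(v)-4.\tag{12}$$

Call the items satisfying (11) *special*. They are free at $v$, and there are at least $2M+3$ of them. Each has weight within $\eta$ of 102 and ratio at least $\frac{101}{102}\gamma-2\eta$. Any $M$ of them fit in $s(v)$, and any $M+2$ of them weigh more than $s(v)$.

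Consider the paths from $v$ that insert an arbitrary subset of the first $M$ special items, exclude every other item, and end at the depth of the $M$th special item. At each node of such a path, at least $M+2$ special items remain free after deletion of the critical item. Hence its bound is at least

$$p(S_v)+\big(\tfrac{101}{102}\gamma-2\eta\big)s(v)\ge p(S_v)+\tfrac{101}{102}\gamma s(v)-1.$$

By (12), no test on these paths fails. All $2^M$ of their end nodes are visited. ∎

## 5 Concluding remarks

On uniform random instances with capacity at least proportional to $n$, the Horowitz-Sahni algorithm comes within a factor $n^{o(1)}$ of the time needed to read the data. It does so without a core, dominance tests or an initial solution.

For the problem with setups, the branching order of [14] makes the initial solution essential on the instances of Section 4. Rounding the LP solution changes the expected running time from superpolynomial to polynomial. Inequality (10) gives the reason: by the time the search has fixed the first one per cent of the items, the incumbent is already very close to the bound of any surviving node.

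All the results are asymptotic. The $o(1)$ in Theorem 1 decays slowly in our proof, and the constant in Theorem 3 is too small to say anything about the problem sizes tested in [14]. We have not determined the exponent in Theorem 2. The correlated classes of [14], its constant-capacity instances, and depth-first branching on fractional variables with several constraints are not covered here.

## References

[1] Beier, R. and B. Vöcking, "Probabilistic Analysis of Knapsack Core Algorithms", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2004).

[2] Beier, R. and B. Vöcking, "Random Knapsack in Expected Polynomial Time", *Journal of Computer and System Sciences* 69, 306-329 (2004).

[3] Borst, S., D. Dadush, S. Huiberts, and S. Tiwari, "On the Integrality Gap of Binary Integer Programs with Gaussian Data", *Mathematical Programming* 197, 1221-1263 (2023).

[4] Borst, S., D. Dadush, and D. Mikulincer, "Integrality Gaps for Random Integer Programs via Discrepancy", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2023); arXiv:2203.11863.

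[5] Dey, S.S., Y. Dubey, and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime", arXiv:2007.15192 (2020).

[6] Dyer, M.E. and A.M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem", *Mathematics of Operations Research* 14, 162-176 (1989).

[7] Goldberg, A.V. and A. Marchetti-Spaccamela, "On Finding the Exact Solution of a Zero-One Knapsack Problem", *Proceedings of the ACM Symposium on Theory of Computing*, 359-368 (1984).

[8] Horowitz, E. and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem", *Journal of the ACM* 21, 277-292 (1974).

[9] Jeroslow, R.G., "Trivial Integer Programs Unsolvable by Branch-and-Bound", *Mathematical Programming* 6, 105-109 (1974).

[10] Lueker, G.S., "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems", in *Applied Probability-Computer Science: The Interface*, Vol. 1, Birkhäuser, 489-504 (1982).

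[11] Lueker, G.S., "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems", *Random Structures and Algorithms* 12, 51-62 (1998).

[12] Martello, S. and P. Toth, *Knapsack Problems: Algorithms and Computer Implementations*, Wiley (1990).

[13] Smith, D.R., "Random Trees and the Analysis of Branch and Bound Procedures", *Journal of the ACM* 31, 163-188 (1984).

[14] Sural, H., L.N. Van Wassenhove, and C.N. Potts, "The Bounded Knapsack Problem with Setups", Working Paper 97/71/TM, INSEAD, Fontainebleau (1997).
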